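\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}
\allowdisplaybreaks

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Tight Bounds on Consensus Time under Confirmation Bias in
Strongly-Connected Influence Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consensus Time under Confirmation Bias}
\institute{}
\maketitle

\begin{abstract}
Alvim et al.\ proved that agents with confirmation bias reach consensus on every
strongly-connected influence graph, provided that some initial belief lies strictly
between $0$ and $1$. We determine how long this takes in their model, where influences
are normalized by the number of agents. Let $T$ be the worst-case time in which
\emph{unbiased} agents halve the spread $\Delta$ of their beliefs. On every
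strongly-connected graph, the worst-case time in which \emph{biased} agents with
$\Delta<1$ halve $\Delta/(1-\Delta)$ lies between $T$ and $367\,T$. Under the original
hypothesis on initial beliefs, the spread is at most $\epsilon$ after
$O(T\log\frac{1}{\kappa\epsilon})$ steps, where $\kappa$ is a weighted average of the
initial distances from $\{0,1\}$. This order is attained by some graphs. If the graph
changes arbitrarily over time, biased agents reach consensus from all starting times and
all beliefs with $\Delta<1$ if and only if unbiased agents do. Finally, if a disagreement
$d$ is discounted by the factor $1-|d|^\gamma$ and $\Delta\le 1/2$, the slowdown is
bounded over all strongly-connected graphs exactly when $\gamma\ge1$.
\end{abstract}

\section{Introduction}

Users of a social network revise their beliefs after hearing those of others, and they
tend to discount opinions far from their own. This tendency, \emph{confirmation bias}, is
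often blamed for lasting polarization. Alvim, Amorim, Knight, Quintero and
Valencia~\cite{source} studied it in a multi-agent model with beliefs in $[0,1]$ and a
weighted directed \emph{influence graph}. In the \emph{regular} update each agent moves
towards her neighbors in proportion to their influence. In the \emph{confirmation-bias}
update a disagreement of size $d$ is also multiplied by $1-d$. Their main theorem says
that strong connectivity yields consensus under both updates. The one exception, under
bias, is a society in which every belief is $0$ or $1$.

That theorem leaves open how much the bias delays consensus. For $n$ agents, the estimates
in its proof involve the factor $(\I_{\min}f_{\min}/n)^{n-1}$, where $\I_{\min}$ and
$f_{\min}$ are the smallest positive influence and the smallest bias factor. The time and
value of consensus are found in~\cite{source} only for special graphs without bias. Later
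work extends the consensus theorem to many other biases and to changing
graphs~\cite{biases,generalized,generating}. To our knowledge, no earlier result bounds the
biased consensus time of this model by the unbiased one on general directed graphs.

We prove such a bound with an absolute constant. The bias perturbs each step by an amount
quadratic in the current disagreements. We show that these perturbations have a bounded
\emph{sum}, whatever the size of the graph and the length of the run.

\paragraph{Main Contributions.}
Let $\Delta$ be the difference between the largest and smallest beliefs, and let $T$ be
the worst-case time in which the regular update halves it. For the model of~\cite{source}
we prove the following.
\begin{enumerate}
\item On every strongly-connected graph, the worst-case time in which the
confirmation-bias update halves $\Delta/(1-\Delta)$, over beliefs with $\Delta<1$, is
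between $T$ and $367\,T$ (Th.~\ref{th:time} and~\ref{th:optimal}).
\item On such graphs, if some initial belief is in $(0,1)$, then $\Delta\le\epsilon$ after
$O(T\log\frac1{\kappa\epsilon})$ steps. Here $\kappa$ is the stationary average of the
initial distances from $\{0,1\}$. Two-agent graphs attain this order
(Th.~\ref{th:time} and~\ref{th:optimal}). On weakly-connected balanced graphs the bound is
polynomial in $n$ and $1/\I_{\min}$ (Cor.~\ref{cor:balanced}).
\item On every graph, biased and unbiased runs from the same beliefs stay within
$66\Delta_0^2$ of each other forever, where $\Delta_0$ is the initial spread
(Th.~\ref{th:value}).
\item On an arbitrary sequence of graphs, biased agents reach consensus from all starting
times and all beliefs with $\Delta<1$ if and only if unbiased agents do
(Th.~\ref{th:changing}).
\item For the bias factor $1-d^\gamma$ and $\Delta_0\le1/2$, the slowdown is bounded over
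all strongly-connected graphs if and only if $\gamma\ge1$ (Th.~\ref{th:threshold}).
\end{enumerate}
The upper bounds in 1--3 also hold when each agent, at each step, uses any factor between
$1-d$ and $1$. Section~\ref{sec:related} discusses earlier work, and
Sections~\ref{sec:model} and~\ref{sec:examples} give the model and some examples. The
results are in Sections~\ref{sec:main}--\ref{sec:stronger}.

\section{Related Work}\label{sec:related}

\noindent\textbf{Consensus under bias.}
The regular update is an instance of DeGroot's model~\cite{degroot}. The journal
version~\cite{journal} of~\cite{source} normalizes influences by neighborhood size, a
variant we treat in Remark~\ref{rem:normal}. Consensus on strongly-connected graphs was
extended to continuous receptive-resistant biases in~\cite{biases}, which also reduces
consensus on general graphs to that of the source components. It was extended to
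continuous state-dependent bias factors in~\cite{generalized}. Paz et
al.~\cite{generating} allow changing graphs. Their criteria concern the cumulative
influence realized along a run, with the bias included, and they deduce consensus under
bias and fair partial synchrony. These papers cover more bias functions than we do. For
our narrower class we obtain tight time bounds, and an exact criterion for changing graphs
that involves only the unbiased influences.

\smallskip\noindent\textbf{Convergence time.}
Nedi\'c et al.~\cite{noot} prove tight polynomial bounds for changing doubly stochastic
matrices. Confirmation bias destroys double stochasticity (Example~\ref{ex:cycle}), and
without it changing weights can cause non-polynomial times~\cite{ot}. Even on undirected
graphs, changing the edge weights by bounded factors can change the mixing time by an
unbounded factor~\cite{dingperes}. General criteria for nonlinear or changing networks
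appear in~\cite{moreau,ht,manfredi}. Gallo and Langtry~\cite{gallo} model confirmation bias
as a one-time removal of links, which leaves a linear process. They show that it weakly
slows learning on reversible networks with self-weights at least $1/2$.

\smallskip\noindent\textbf{Techniques.}
Our proofs adapt several classical ideas. Absorbing a quadratic gradient term by passing
to a convex function of the solution is the idea behind the Cole--Hopf transformation. The
estimate we use for this is the usual bound on the quadratic variation of a bounded
submartingale. Our overlap parameter is in the spirit of the zero-two law of Ornstein and
Sucheston~\cite{os}. Comparison with a monotone scheme is a standard method, and linear
averaging inequalities are studied in~\cite{rai}. Lemma~\ref{lem:doubly} is a variant of
the argument in~\cite{noot}.

\section{Background: The Model}\label{sec:model}

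We follow~\cite{source}, in matrix notation. Inequalities, minima and squares of vectors
are taken entrywise. A scalar also denotes a constant vector, $\norm{\cdot}$ is the maximum
norm, and $x_+=\max(x,0)$. Stochastic matrices have rows summing to $1$.

\subsection{Static elements of the model}

There is a set $\A$ of $n\ge2$ \emph{agents}. A \emph{belief configuration} is a vector
$B\in[0,1]^{\A}$. The \emph{spread} of a real vector $x$ is
$\Delta(x)=\max_i x_i-\min_i x_i$. Polarization is the Esteban--Ray measure~\cite{er} of
the histogram of $B$ over a fixed partition of $[0,1]$ into intervals, called \emph{bins}.
We need only the fact that it is zero when all beliefs are in one bin.

\subsection{Dynamic elements of the model}

An \emph{influence graph} is a map $\I:\A\times\A\to[0,1]$, where $\I_{j,i}$ is the
influence of $j$ on $i$. Connectivity refers to the edges of positive influence. The
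\emph{matrix of} $\I$ is the stochastic matrix given by
\[
P_{ij}=\I_{j,i}/n\quad(j\ne i),\qquad P_{ii}=1-\sum_{j\ne i}P_{ij}\ \ge\ 1/n .
\]
It is convenient to define runs over arbitrary stochastic matrices.

\begin{definition}[Runs]
A \emph{run} over stochastic matrices $P_0,P_1,\dots$ is a sequence of belief
configurations $B^0,B^1,\dots$ with
\begin{equation}\label{eq:run}
B_i^{t+1}=\sum_j (P_t)_{ij}\,B_{i|j}^{t+1},\qquad
B_{i|j}^{t+1}=B_i^t+\beta_{ij}^t\,(B_j^t-B_i^t),
\end{equation}
for some \emph{bias factors} $\beta_{ij}^t\in[0,1]$. It is a \emph{regular} run if
$\beta_{ij}^t=1$ throughout, and a \emph{confirmation-bias} run if
$\beta_{ij}^t=1-|B_j^t-B_i^t|$ throughout. It is \emph{admissible} if
$\beta_{ij}^t\ge1-|B_j^t-B_i^t|$ throughout. A run over a graph has every $P_t$ equal to
the matrix of that graph.
\end{definition}

The first two kinds of run are the two updates of~\cite{source}, and both are admissible.
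We write $\Delta_t=\Delta(B^t)$. When $\Delta_t<1$, the \emph{odds} of the spread are
\[
R_t=\Delta_t/(1-\Delta_t).
\]
Since $B_{i|j}^{t+1}$ lies between $B_i^t$ and $B_j^t$, the intervals
$[\min B^t,\max B^t]$ are nested. Hence the run reaches \emph{consensus}, meaning that all
beliefs converge to one value, if and only if $\Delta_t\to0$.

We use the ergodicity coefficient of a stochastic matrix $Q$,
\[
\tau(Q)=1-\min_{i,k}\sum_j\min(Q_{ij},Q_{kj})=\max_{f\in\{0,1\}^{\A}}\Delta(Qf).
\]
It satisfies $\Delta(Qx)\le\tau(Q)\Delta(x)$ and $\tau(QQ')\le\tau(Q)\tau(Q')$;
see~\cite{seneta}.

\begin{definition}[Halving Times]
For a stochastic matrix $P$, let $T$ be the least $t$ with $\tau(P^t)\le1/2$. Let $H$ be
the least $t$ such that $R_t\le R_0/2$ in every confirmation-bias run over $P$ with
$\Delta_0<1$. Each is $\infty$ if there is no such $t$.
\end{definition}

Thus $T\ge1$ is the worst-case time in which a regular run halves its spread. If
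$T<\infty$, every row of $P^t$ converges to the unique stationary distribution $\pi$. For a
strongly-connected influence graph $P^{n-1}$ is positive, so $T<\infty$ and all
$\pi_i>0$.

\section{Motivating Examples}\label{sec:examples}

Let $\varphi(d)=d(1-d)$ be the response of a biased agent to a disagreement $d\in[0,1]$.
We shall use the fact that
\begin{equation}\label{eq:phi}
\varphi(d)\ge\varphi(\delta)\quad\text{whenever}\quad 0\le\delta\le d\le1-\delta .
\end{equation}
The first example explains why we measure progress by the odds.

\begin{example}[Two agents]\label{ex:two}
Let two agents have influence $q\in(0,1/2)$ on each other. Then $\tau(P^t)=(1-q)^t$. Under
confirmation bias $\Delta_{t+1}=\Delta_t-q\varphi(\Delta_t)$, so the spread can stay near
$1$ for arbitrarily long. The odds, however, decay at a steady rate:
\[
R_{t+1}=\Bigl(1-\frac{q}{1+q\Delta_t}\Bigr)R_t .
\]
\end{example}

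On directed graphs the bias also creates a drift.

\begin{example}[A triangle]\label{ex:cycle}
Take three agents with $P_{01}=P_{12}=P_{20}=p>0$ and no other off-diagonal entries. The
regular update preserves the sum of beliefs. From $B^0=(0,d,2d)$, one biased step increases
the sum by $p(2\varphi(d)-\varphi(2d))=2pd^2$.
\end{example}

Such drifts can be lined up so that they work against consensus.

\begin{example}[A chain of triangles]\label{ex:chain}
Let $\A=\{-N,\dots,N\}$, so that $n=2N+1$, and let $0<p\le1/6$. For each
$i\in\{0,\dots,N-2\}$, add $p$ to the entries of $P$ in positions
\[
(i,i+1),\quad(i+1,i+2),\quad(i+2,i),
\]
and in the three positions obtained by negating both indices. Choose the diagonal to make
$P$ stochastic. Then $P$ is irreducible and doubly stochastic, its diagonal entries are at
least $1/2$, and its positive entries are at least $p$. For $p=1/(2n)$ it is the matrix of
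an influence graph whose positive influences between distinct agents are $1/2$ and $1$.
\end{example}

We shall see that confirmation bias slows this chain by at most a constant factor, while
the bias factor $1-|d|^\gamma$ with $\gamma<1$ slows it by a power of $n$.

\section{Consensus Time under Strongly-Connected Influence}\label{sec:main}

We compare every admissible run with the iterates of one monotone map, and then compare
that map with the regular update. The second comparison uses a quantitative form of
aperiodicity, which we introduce first.

\subsection{Overlap}

\begin{definition}[Overlap]
The \emph{overlap} of a stochastic matrix $P$ is
$\theta=\min_i\sum_k\min\bigl(P_{ik},(P^2)_{ik}\bigr)$.
\end{definition}

\begin{proposition}[Overlap Bounds]\label{prop:overlap}
Every stochastic matrix has $\theta\ge\min_iP_{ii}$. The matrix of every influence graph
has $\theta\ge1/6$.
\end{proposition}

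\begin{proof}
Let $\theta_i=\sum_k\min(P_{ik},(P^2)_{ik})$. Since $(P^2)_{ik}\ge P_{ii}P_{ik}$, we have
$\theta_i\ge P_{ii}$. This is the first claim.

For the second, let $J=\{j:P_{jj}<1/3\}$. It remains to treat $i\in J$. Put
$\alpha=\sum_{j\in J}P_{ij}$. For $k\notin J$ we have
$(P^2)_{ik}\ge P_{ik}P_{kk}\ge P_{ik}/3$. Hence $\theta_i\ge(1-\alpha)/3$.

Next let $q_{jk}=\min(P_{jk},1/n)$. Off-diagonal entries are at most $1/n$, so
$\sum_kq_{jk}>2/3$ for $j\in J$. For such $j$,
\[
\sum_k\min(P_{ik},P_{jk})\ge\sum_k(q_{ik}+q_{jk}-1/n)\ge1/3 .
\]
The number $\sum_{j\in J}P_{ij}\min(P_{ik},P_{jk})$ is at most $P_{ik}$ and at most
$(P^2)_{ik}$. Summing over $k$ gives $\theta_i\ge\alpha/3$. One of the two bounds on
$\theta_i$ is at least $1/6$. \qed
\end{proof}

\subsection{A Comparison Update}

In the following update, agents discount higher values and fully accept lower ones.

\begin{definition}[Comparison Update]
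Let $g(x,y)=y-(y-x)_+^2$. The \emph{comparison update} of a stochastic matrix $P$ is the
map $S$ with $S(v)_i=\sum_jP_{ij}\,g(v_i,v_j)$. For matrices $P_0,P_1,\dots$ with
comparison updates $S_0,S_1,\dots$, we write
\[
P^{(t)}=P_{t-1}\cdots P_0,\qquad S^{(t)}=S_{t-1}\circ\dots\circ S_0 .
\]
\end{definition}

Note that $g(x,y)=y$ if $y\le x$, and $g(x,y)=x+\varphi(y-x)$ if $0\le y-x\le1$.

\begin{proposition}[Monotonicity]\label{prop:mono}
Let $u,v$ be real vectors of spread at most $1/2$, and let $c$ be a scalar. Then
$S(v+c)=S(v)+c$ and $\min v\le S(v)\le Pv$. If $u\le v$ then $S(u)\le S(v)$.
\end{proposition}

\begin{proof}
We have $g(x+c,y+c)=g(x,y)+c$. On the convex set $|x-y|\le1/2$ we have
$\min(x,y)\le g(x,y)\le y$, and both partial derivatives of $g$ are nonnegative. \qed
\end{proof}

The comparison update bounds from below the distances to the initial extreme beliefs, and
also the distances to $\{0,1\}$.

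\begin{lemma}[Comparison]\label{lem:compare}
Consider an admissible run over $P_0,P_1,\dots$.
\begin{enumerate}
\item Let $z^t=\max B^0-B^t$ for all $t$, or $z^t=B^t-\min B^0$ for all $t$. If
$0\le h\le\min(1/2,1-\Delta_0)$, then $z^t\ge S^{(t)}(\min(z^0,h))$.
\item Let $w^t=\min(B^t,1-B^t)$. Then $w^t\ge S^{(t)}(v)$ whenever $0\le v\le w^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The vectors $z^t$ lie in $[0,\Delta_0]^{\A}$ and obey~\eqref{eq:run} with the same bias
factors. Let $u^t=\min(z^t,h)$. Dropping the time index, we claim that
\[
z_i+\beta_{ij}(z_j-z_i)\ge g(u_i,u_j).
\]
If $u_j\le u_i$, the right side is $\min(u_i,u_j)\le\min(z_i,z_j)$, and the claim holds.
Otherwise $u_i=z_i$. Put $\delta=u_j-u_i$ and $d=z_j-z_i$. Then
$\delta\le d\le\Delta_0\le1-h\le1-\delta$. By admissibility and~\eqref{eq:phi}, the left
side is at least $z_i+\varphi(d)\ge u_i+\varphi(\delta)=g(u_i,u_j)$.

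Averaging over $j$ gives $z^{t+1}\ge S_t(u^t)$. Since $S_t(u^t)\le h$, also
$u^{t+1}\ge S_t(u^t)$. Induction and Prop.~\ref{prop:mono} give
$z^t\ge u^t\ge S^{(t)}(u^0)$.

(2) Fix $t,i,j$, drop the time index, and let $y=B_{i|j}^{t+1}$. We claim that
$\min(y,1-y)\ge g(w_i,w_j)$. If $w_j\le w_i$, this holds because $y$ lies between $B_i$ and
$B_j$.

Suppose $\delta=w_j-w_i>0$. By the symmetry $B\mapsto1-B$ we may assume $B_i=w_i$. Then
$d=B_j-B_i$ equals $\delta$ or $1-w_j-w_i$. Both numbers lie in $[\delta,1-\delta]$, since
$0\le w_i<w_j\le1/2$. Hence $y\ge w_i+\varphi(d)\ge g(w_i,w_j)$. Also
$1-y\ge1-B_j\ge w_j\ge g(w_i,w_j)$. This proves the claim.

The function $\min(y,1-y)$ is concave, so $w^{t+1}\ge S_t(w^t)$. As
$w^t\in[0,1/2]^{\A}$, induction and Prop.~\ref{prop:mono} finish the proof. \qed
\end{proof}

We now measure how far the comparison update falls behind the regular one.

\begin{definition}[Defect]
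The sequence $P_0,\dots,P_{t-1}$ has \emph{defect at most} $K$ if
$P^{(t)}v-S^{(t)}(v)\le K\norm{v}^2$ for all $v\in[0,1/2]^{\A}$.
\end{definition}

The next lemma is the main technical step. Its first two bounds on the defect do not
depend on $t$.

\begin{lemma}[Bounded Defect]\label{lem:defect}
Let $t\ge1$ and let $P_0,\dots,P_{t-1}$ be stochastic matrices.
\begin{enumerate}
\item If they all equal a matrix $P$ of overlap $\theta>0$, then for $v\in[0,1/2]^{\A}$,
\begin{equation}\label{eq:key}
P^tv-S^{(t)}(v)\le\theta^{-1}\bigl(8P^t+3P^{t-1}\bigr)v^2 .
\end{equation}
In particular, the defect is at most $11/\theta$.
\item If all diagonal entries are at least $a>0$, the defect is at most $2/a$.
\item In all cases the defect is at most $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x(s)=S^{(s)}(v)$, which lies in $[0,\norm v]^{\A}$ by Prop.~\ref{prop:mono}. Define
\begin{align*}
e(s)&=P_sx(s)-x(s+1), & V_i(s)&=\sum_j(P_s)_{ij}\bigl(x_j(s)-(P_sx(s))_i\bigr)^2,\\
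b(s)&=P_sx(s)-x(s), & W_i(s)&=\sum_j(P_s)_{ij}\bigl(x_j(s)-x_i(s+1)\bigr)^2 .
\end{align*}
The mean minimizes the mean square deviation, so $V(s)\le W(s)$. By the definition of
$S_s$,
\begin{equation}\label{eq:e}
0\le e_i(s)=\sum_j(P_s)_{ij}\bigl(x_j(s)-x_i(s)\bigr)_+^2\le V_i(s)+b_i(s)^2 .
\end{equation}
The quantity to be bounded is
\begin{equation}\label{eq:sum}
P^{(t)}v-x(t)=\sum_{s=0}^{t-1}P_{t-1}\cdots P_{s+1}\,e(s).
\end{equation}
Since $e(s)\le\norm v^2$, this proves (3).

Because $P_sx(s)\ge x(s+1)\ge0$, expanding the square in $W(s)$ gives
\[
W(s)\le P_s\bigl(x(s)^2\bigr)-x(s+1)^2 .
\]
Hence, for $0\le r\le t$, the following sum is bounded by a telescoping one:
\begin{equation}\label{eq:G}
G(r):=\sum_{s=0}^{r-1}P_{r-1}\cdots P_{s+1}\,W(s)\le P^{(r)}v^2 .
\end{equation}

In case (2), the term $j=i$ of $V_i(s)$ shows that $V_i(s)\ge a\,b_i(s)^2$. Then
$e(s)\le(2/a)W(s)$ by~\eqref{eq:e}, and (2) follows from~\eqref{eq:sum}
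and~\eqref{eq:G}.

In case (1) we bound $b(s)$ through the overlap. Fix $s\ge1$ and $i$. Let $m=(Px(s))_i$ and
$\nu_k=\min(P_{ik},(P^2)_{ik})$, so that $\nu$ has total mass at least $\theta$. The
triangle inequality in $L^2(\nu)$ gives
\[
\sqrt\theta\,|m-x_i(s)|\le\norm{x(s-1)-x_i(s)}_{L^2(\nu)}+\norm{x(s-1)-m}_{L^2(\nu)} .
\]
The first term is at most $W_i(s-1)^{1/2}$, since $\nu_k\le P_{ik}$. For the second, use
$\nu_k\le\sum_jP_{ij}P_{jk}$ and write
\[
x_k(s-1)-m=\bigl(x_k(s-1)-x_j(s)\bigr)+\bigl(x_j(s)-m\bigr).
\]
The triangle inequality for the weights $P_{ij}P_{jk}$ on pairs $(j,k)$ bounds the second
term by $(PW(s-1))_i^{1/2}+V_i(s)^{1/2}$. As $b_i(s)=m-x_i(s)$, we obtain
\[
b(s)^2\le\frac3\theta\bigl(W(s-1)+PW(s-1)+W(s)\bigr)\qquad(s\ge1).
\]
For $s=0$ we use instead $e(0)\le Pv^2$, which holds because $(v_j-v_i)_+\le v_j$. Insert
these bounds and~\eqref{eq:e} into~\eqref{eq:sum}. Since
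$\sum_{s=1}^{t-1}P^{t-1-s}W(s-1)=G(t-1)$, we get
\[
P^tv-x(t)\le P^tv^2+\Bigl(1+\frac3\theta\Bigr)G(t)
+\frac3\theta\bigl(G(t-1)+PG(t-1)\bigr).
\]
By~\eqref{eq:G} this is at most $(2+6/\theta)P^tv^2+(3/\theta)P^{t-1}v^2$. Since
$\theta\le1$, inequality~\eqref{eq:key} follows. \qed
\end{proof}

Together, the two lemmas transfer contraction from the regular update to every admissible
run.

\begin{lemma}[Tracking and Contraction]\label{lem:contract}
Suppose that $P_0,\dots,P_{t-1}$ has defect at most $K$, where $K\ge2$. Every admissible run
satisfies the following.
\begin{enumerate}
\item $\norm{B^t-P^{(t)}B^0}\le K\Delta_0^2$.
\item If $\tau(P^{(t)})\le1/2$ and $\Delta_0<1$, then $R_t\le R_0/(1+\frac1{8K})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\min B^0$, $M=\max B^0$ and $Q=P^{(t)}$.

(1) If $\Delta_0>1/2$, the left side is at most $\Delta_0\le2\Delta_0^2$, because both
vectors have entries in $[m,M]$. Otherwise apply Lem.~\ref{lem:compare}(1) with
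$h=\Delta_0$. This gives $B^t-m\ge QB^0-m-K\Delta_0^2$ and $M-B^t\ge M-QB^0-K\Delta_0^2$.

(2) Take $h=\Delta_0(1-\Delta_0)/(2K)$. Then $h\le\min(\Delta_0,1-\Delta_0,1/2)$ and
$Kh^2\le h/8$. Let $u=\min(M-B^0,h)$ and $u'=\min(B^0-m,h)$, so that $u+u'\ge h$. By
Lem.~\ref{lem:compare}(1),
\[
M-B^t\ge Qu-h/8,\qquad B^t-m\ge Qu'-h/8 .
\]
Let $i$ and $k$ hold the largest and the smallest belief at time $t$. Then
\begin{equation}\label{eq:drop}
\begin{aligned}
\Delta_0-\Delta_t&=(M-B_i^t)+(B_k^t-m)\\
&\ge\sum_j\min(Q_{ij},Q_{kj})(u_j+u'_j)-\frac h4\ \ge\ \frac h4 .
\end{aligned}
\end{equation}
With $c=1/(8K)$, this says $\Delta_t\le\Delta_0-c\Delta_0(1-\Delta_0)$. Therefore
\[
R_t\le R_0\,\frac{1-c(1-\Delta_0)}{1+c\Delta_0}
=R_0\Bigl(1-\frac c{1+c\Delta_0}\Bigr)\le\frac{R_0}{1+c}.
\]
\qed
\end{proof}

\subsection{Strongly Connected Influence}

By Prop.~\ref{prop:overlap} and Lem.~\ref{lem:defect}(1), we may take $K=66$ for every
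influence graph. This leads to our main result.

\begin{theorem}[Consensus Time]\label{th:time}
Let $\I$ be a strongly-connected influence graph, or more generally one with $T<\infty$.
Consider an admissible run over $\I$, and let $\kappa=\sum_i\pi_i\min(B_i^0,1-B_i^0)$.
\begin{enumerate}
\item If $\Delta_0<1$, then $R_t\le2^{-\lfloor t/(367T)\rfloor}R_0$ for all $t$.
\item If $\kappa>0$ and $0<\epsilon\le1$, then $\Delta_t\le\epsilon$ for all
\[
t\ge368\,T\Bigl(10+\log_2\frac1{\kappa\epsilon}\Bigr).
\]
\end{enumerate}
In both cases the run reaches consensus.
\end{theorem}

\begin{proof}
Let $K=66$.

(1) Apply Lem.~\ref{lem:contract}(2) to consecutive blocks of $T$ steps. Each block divides
the odds by at least $1+1/528$, and $(1+1/528)^{367}>2$. The odds never increase.

(2) Let $w^t=\min(B^t,1-B^t)$ and $t_0=1+T\lceil\log_2(1/\kappa)\rceil$. For $s\ge t_0-1$ we
have $\tau(P^s)\le\kappa$. So $P^sw^0$ has spread at most $\kappa/2$. Its $\pi$-average is
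$\kappa$, and hence
\[
\kappa/2\le P^sw^0\le3\kappa/2 .
\]
Let $\lambda=1/(3K)$ and $v=\lambda w^0$, so that $v^2\le\lambda v/2$.
Lem.~\ref{lem:compare}(2) and~\eqref{eq:key} give
\[
w^{t_0}\ge S^{(t_0)}(v)\ge\frac{\lambda\kappa}2
-K\cdot\frac\lambda2\cdot\frac{3\lambda\kappa}2=\frac{\kappa}{12K}.
\]
Thus $1-\Delta_{t_0}\ge\kappa/(6K)$ and $R_{t_0}\le396/\kappa$. By (1) applied from time
$t_0$, we have $\Delta_t\le R_t\le\epsilon$ once
$t\ge t_0+367\,T\lceil\log_2(396/(\kappa\epsilon))\rceil$. With
$\ell=\log_2(1/(\kappa\epsilon))$, this time is at most
$T(\ell+2)+367\,T(\ell+9.7)\le368\,T(\ell+10)$. \qed
\end{proof}

On a strongly-connected graph, $\kappa>0$ holds exactly when some initial belief is in
$(0,1)$. So Th.~\ref{th:time} contains the consensus theorem of~\cite{source}, under the
same hypothesis. It also bounds the lifetime of polarization. If the consensus value is at
distance more than $\epsilon$ from every boundary between two bins, then polarization is
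zero from the time given in Th.~\ref{th:time}(2) onwards.

The next result shows that the bias has only a second-order effect on the beliefs
themselves.

\begin{theorem}[Consensus Value]\label{th:value}
Every admissible run over any influence graph satisfies
$\norm{B^t-P^tB^0}\le66\Delta_0^2$ for all $t$. Under either hypothesis of
Th.~\ref{th:time}, the consensus value is within $66\Delta_0^2$ of $\sum_i\pi_iB_i^0$.
\end{theorem}

\begin{proof}
Apply Lem.~\ref{lem:contract}(1) with $K=66$, and let $t\to\infty$ for the second claim.
\qed
\end{proof}

We can now show that the time bounds are tight up to constants. The first statement holds
for each graph separately.

\begin{theorem}[Optimality]\label{th:optimal}
\begin{enumerate}
\item Every influence graph with $T<\infty$ satisfies $T\le H\le367\,T$.
\item On each graph of Example~\ref{ex:two}, for all $0<\kappa\le1/4$ and
$0<\epsilon\le1/2$, the confirmation-bias run from $B^0=(\kappa,1-\kappa)$ needs at least
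$\frac T2\log_2\frac1{8\kappa\epsilon}$ steps to reach spread $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The upper bound is Th.~\ref{th:time}(1). Let $t<T$, and choose $f\in\{0,1\}^{\A}$ with
$\Delta(P^tf)=\tau(P^t)>1/2$. For the confirmation-bias run from $B^0=\delta f$ with
$0<\delta<1$, Th.~\ref{th:value} gives $\Delta_t\ge\delta\tau(P^t)-132\delta^2$. Hence
$R_t/R_0\ge(1-\delta)(\tau(P^t)-132\delta)$, which exceeds $1/2$ for small $\delta$. So
$H\ge T$.

(2) Here $T\ge2$ and $(1-q)^{T-1}>1/2$, so $(1-q)^T>1/4$. By Example~\ref{ex:two},
$R_t\ge(1-q)^tR_0\ge4^{-t/T}/(4\kappa)$. Finally, $\Delta_t\le\epsilon$ implies
$R_t\le2\epsilon$. \qed
\end{proof}

\begin{remark}[Other normalizations]\label{rem:normal}
The papers~\cite{journal,biases} normalize influences differently, and then
$\theta\ge1/6$ can fail. For any stochastic matrix with $T<\infty$ and $\theta>0$, the
proofs above with $K=11/\theta$ give $T\le H=O(T/\theta)$. So the factor is still constant
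whenever self-weights are bounded below by a constant. With no assumption on $\theta$,
Lem.~\ref{lem:defect}(3) and Lem.~\ref{lem:contract}(2) with $K=\max(2,T)$ give
$H=O(T^2)$.
\end{remark}

\subsection{Balanced Influence}

An influence graph is \emph{balanced} if $\sum_j\I_{i,j}=\sum_j\I_{j,i}$ for every $i$.
Equivalently, its matrix is doubly stochastic. A weakly-connected balanced graph is
strongly connected~\cite{source}. For such graphs $T$ can be bounded as in~\cite{noot}.

\begin{lemma}[Doubly Stochastic Matrices]\label{lem:doubly}
Let $P$ be irreducible and doubly stochastic with positive diagonal. If its positive
entries are at least $\eta>0$, then $T\le2n^2/\eta$.
\end{lemma}

\begin{proof}
Since the columns of $P$ sum to $1$, every vector $x$ satisfies
\[
\norm x_2^2-\norm{Px}_2^2=\sum_{i,j}P_{ij}\bigl(x_j-(Px)_i\bigr)^2 .
\]
Take a simple path of positive entries of $P$ from a largest to a smallest coordinate of
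$x$. For each edge $(i,j)$ of the path, the terms $(i,i)$ and $(i,j)$ contribute at least
$\frac\eta2(x_i-x_j)^2$. By Cauchy--Schwarz, the sum is at least $\eta\Delta(x)^2/(2n)$.

Now choose $f\in\{-1/2,1/2\}^{\A}$ with $\Delta(P^{T-1}f)>1/2$. Each of the first $T$ steps
from $f$ lowers the squared Euclidean norm by at least $\eta/(8n)$. That squared norm
starts at $n/4$, so $T\le2n^2/\eta$. \qed
\end{proof}

\begin{corollary}[Polynomial Consensus Time]\label{cor:balanced}
Let $\I$ be balanced and weakly connected, with smallest positive influence $\I_{\min}$.
If $\kappa=\frac1n\sum_i\min(B_i^0,1-B_i^0)>0$ and $0<\epsilon\le1$, every admissible run
has spread at most $\epsilon$ after
$O\bigl(\frac{n^3}{\I_{\min}}\log\frac1{\kappa\epsilon}\bigr)$ steps.
\end{corollary}

\begin{proof}
Here $\pi$ is uniform. Apply Lem.~\ref{lem:doubly} with $\eta=\I_{\min}/n$, and then
Th.~\ref{th:time}(2). \qed
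\end{proof}

\section{Changing Influence}\label{sec:changing}

We now let the graph change at every step. We assume no connectivity, reciprocity or
fairness, and no lower bound on positive influences. A run \emph{starting at time} $s$ is a
run over $P_s,P_{s+1},\dots$.

\begin{theorem}[Consensus Transfer]\label{th:changing}
Let $P_0,P_1,\dots$ be the matrices of any sequence of influence graphs on $\A$, or more
generally stochastic matrices with all diagonal entries at least some $a>0$. The following
are equivalent.
\begin{enumerate}
\item Every regular run, starting at any time, reaches consensus.
\item Every admissible run with initial spread below $1$, starting at any time, reaches
consensus.
\item Every confirmation-bias run with initial spread below $1$, starting at any time,
reaches consensus.
\end{enumerate}
\end{theorem}

\begin{proof}
For influence graphs take $a=1/n$. By Lem.~\ref{lem:defect}(2), every block of consecutive
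matrices has defect at most $K=2/a$.

Assume (1). There are finitely many vectors in $\{0,1\}^{\A}$, so
$\tau(P_{t-1}\cdots P_s)\to0$ as $t\to\infty$, for every $s$. Hence the times after any
starting time split into finite blocks whose products have $\tau\le1/2$. By
Lem.~\ref{lem:contract}(2), each block divides the odds by at least $1+a/16$. This proves
(2), and (2) clearly implies (3).

Suppose that (1) fails. Then some regular run, starting from some $f\in[0,1]^{\A}$ at some
time $s$, has spread at least $\sigma>0$ forever. By Lem.~\ref{lem:contract}(1), the
confirmation-bias run from $\delta f$ at time $s$ has spread at least
$\delta\sigma-2K\delta^2$ forever. This is positive for small $\delta>0$, so (3) fails.
\qed
\end{proof}

Thus any condition on a sequence of influence graphs that guarantees statement (1) for
linear averaging also guarantees consensus under confirmation bias, for initial spread
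below $1$.

\section{Stronger Confirmation Bias}\label{sec:stronger}

It is natural to ask which property of the factor $1-|d|$ is responsible for
Th.~\ref{th:time}. Within the following family the answer is exact.

\begin{definition}[Power Bias]
For $\gamma>0$, a \emph{$\gamma$-run} is a run with
$\beta_{ij}^t=1-|B_j^t-B_i^t|^\gamma$. For a stochastic matrix $P$, let $H_\gamma$ be the
least $t$ such that $\Delta_t\le\Delta_0/2$ in every $\gamma$-run over $P$ with
$\Delta_0\le1/2$.
\end{definition}

\begin{theorem}[Threshold]\label{th:threshold}
If $\gamma\ge1$, every influence graph with $T<\infty$ has $H_\gamma\le734\,T$. If
$0<\gamma<1$, there are constants $c_\gamma,C_\gamma>0$ such that the following hold.
\begin{enumerate}
\item Every stochastic matrix with $\theta\ge1/6$ and $T<\infty$ has
$H_\gamma\le C_\gamma T^{(1+\gamma)/(2\gamma)}$.
\item There are doubly stochastic matrices with $\theta\ge1/2$ and arbitrarily large finite
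$T$ for which $H_\gamma\ge c_\gamma T^{(1+\gamma)/(2\gamma)}$.
\item For every large odd $n$, some strongly-connected balanced influence graph on $n$
agents has $H_\gamma\ge c_\gamma\,n^{1/\gamma-1}\,T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Both lower bounds come from
Example~\ref{ex:chain}, and in the slow runs every bias factor stays at least
$1-3^{-\gamma}$. So a positive lower bound on the bias factors, which is what the proof
in~\cite{source} uses, cannot by itself give a constant slowdown.

\section{Conclusions}

In the model of~\cite{source}, confirmation bias changes the worst-case halving time of
every strongly-connected graph by at most an absolute constant factor, when progress is
measured by the odds of the spread. Starting close to $\{0,1\}$ adds at most
$O(T\log(1/\kappa))$ steps. For initial spread below $1$, the bias does not change which
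sequences of graphs guarantee consensus from every starting time. The constant-factor bound
fails for the bias factors $1-|d|^\gamma$ with $\gamma<1$.

We have not optimized the constants, and two questions remain open. For stochastic matrices
with no assumption on the overlap we proved only $H=O(T^2)$, and we do not know whether
$H=O(T)$. For $\gamma<1$, the exponent $(1+\gamma)/(2\gamma)$ is sharp among matrices with
$\theta\ge1/6$, but we do not know the sharp exponent under the normalization
of~\cite{source}.

\appendix
\section{Proofs}\label{app:proofs}

This appendix proves Th.~\ref{th:threshold}. If $\gamma\ge1$, every $\gamma$-run is
admissible. For $\Delta_0\le1/2$, Th.~\ref{th:time}(1) then gives
$\Delta_{734T}\le R_0/4\le\Delta_0/2$. From now on $0<\gamma<1$ and
$\psi(d)=d(1-|d|^\gamma)$.

\subsection{The Upper Bound}

Let $K=66$, and consider a $\gamma$-run with $0<\Delta_0\le1/2$. Set
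\begin{gather*}
h_*=\min\Bigl\{\psi(1/2),\ \bigl(8(K+1)\bigr)^{-1/\gamma}\,T^{-(1-\gamma)/(2\gamma)}\Bigr\},\\
h=h_*\Delta_0,\qquad r=h/\sqrt T,\qquad L=r^{\gamma-1}.
\end{gather*}
Then $\xi:=Lh=h^\gamma T^{(1-\gamma)/2}\le1/(8(K+1))$, and $Tr^{1+\gamma}=\xi h$.

Let $z^t$ be either sequence of Lem.~\ref{lem:compare}(1), and let $u^t=\min(z^t,h)$.
Dropping the time index, we claim that
\begin{equation}\label{eq:holder}
z_i+\beta_{ij}(z_j-z_i)\ge u_j-L(u_j-u_i)_+^2-r^{1+\gamma}.
\end{equation}
If $u_j\le u_i$, the left side is at least $u_j$, and the claim holds. Otherwise $u_i=z_i$,
and $\delta=u_j-u_i$ and $d=z_j-z_i$ satisfy $\delta\le d\le1/2$. The function $\psi$ is
concave on $[0,1]$, and $\psi(\delta)\le h\le\psi(1/2)$. Hence
$\psi(d)\ge\psi(\delta)$, and the left side is at least $u_j-\delta^{1+\gamma}$. Finally
$\delta^{1+\gamma}\le L\delta^2$ if $\delta\ge r$, and
$\delta^{1+\gamma}\le r^{1+\gamma}$ if $\delta<r$. This proves~\eqref{eq:holder}.

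Multiply~\eqref{eq:holder} by $L$ and average over $j$. This gives
$Lz^{t+1}\ge S(Lu^t)-Lr^{1+\gamma}$. The right side is at most $Lh$, so it is also a lower
bound on $Lu^{t+1}$. Since $Lh\le1/2$, Prop.~\ref{prop:mono} and induction give
\[
Lu^t\ge S^{(t)}(Lu^0)-tLr^{1+\gamma}.
\]
By Lem.~\ref{lem:defect}(1),
\[
z^T\ge u^T\ge P^Tu^0-KLh^2-Tr^{1+\gamma}=P^Tu^0-(K+1)\xi h\ge P^Tu^0-h/8 .
\]
This holds for both choices of $z^t$, and $h\le\Delta_0$. The computation~\eqref{eq:drop}
therefore applies and gives $\Delta_T\le(1-h_*/4)\Delta_0$. Iterating, we obtain
$H_\gamma\le T\lceil4/h_*\rceil\le C_\gamma T^{(1+\gamma)/(2\gamma)}$. This proves
part~(1). \qed

\subsection{The Lower Bounds}

Let $P$ be the matrix of Example~\ref{ex:chain}, with $N$ large in terms of $\gamma$. A
$\gamma$-run satisfies $B^{t+1}=B^t+F(B^t)$, where $F(y)_i=\sum_jP_{ij}\psi(y_j-y_i)$. We
construct a profile that this update moves very slowly. The constants $c$ and $C$ below are
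positive and depend only on $\gamma$.

\paragraph{The profile.}
Let $c_0=2^{1+\gamma}-2>0$. Choose $A>0$ with $2^{4+1/\gamma}A^{-\gamma}/\gamma\le c_0$.
Then choose $i_0\ge2$ so that the numbers $k_i=A(i+i_0)^{-1/\gamma}$ satisfy
$\sum_{i\ge0}k_i\le1/6$. This is possible because $1/\gamma>1$. For $0\le i\le N$ put
\[
s_i=k_i-k_N,\qquad f_i=s_0+\dots+s_{i-1},\qquad f_{-i}=-f_i .
\]
The $s_i$ are nonnegative and decreasing. For large $N$ we have $k_0/2\le f_N\le1/6$.

We claim that
\begin{equation}\label{eq:barrier}
F(f)_i\ge-\zeta\quad(1\le i\le N),\qquad\text{where }\zeta=C\,p\,N^{-1-1/\gamma}.
\end{equation}
For $i=1$ we have $F(f)_1=2p\,\psi(s_1)\ge0$. For $i\in\{N-1,N\}$, the only negative term of
$F(f)_i$ is $-p\,\psi(s_{i-1}+s_{i-2})$. It is at least $-2p(k_{N-3}-k_N)$, which is at
least $-\zeta$ by the mean value theorem if $C$ is large enough.

For $2\le i\le N-2$, row $i$ gives weight $2p$ to $i+1$ and weight $p$ to $i-2$. Since
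$s_i\le s_{i-1}\le s_{i-2}$,
\[
F(f)_i/p=2\psi(s_i)-\psi(s_{i-1}+s_{i-2})\ge-2(k_{i-2}-k_i)+c_0\,s_i^{1+\gamma}.
\]
We have $i+i_0-2\ge(i+i_0)/2$ and $k_i^{1+\gamma}=A^{1+\gamma}(i+i_0)^{-1-1/\gamma}$. The
mean value theorem thus gives
\[
2(k_{i-2}-k_i)\le\frac{2^{3+1/\gamma}}\gamma A^{-\gamma}k_i^{1+\gamma}
\le\frac{c_0}2(s_i+k_N)^{1+\gamma}\le c_0\bigl(s_i^{1+\gamma}+k_N^{1+\gamma}\bigr).
\]
Hence $F(f)_i\ge-p\,c_0k_N^{1+\gamma}\ge-\zeta$ if $C\ge c_0A^{1+\gamma}$. This
proves~\eqref{eq:barrier}.

\paragraph{The run.}
Start the $\gamma$-run at $B^0=1/2+f$, so that $k_0\le\Delta_0=2f_N\le1/3$. Let
$y^t=B^t-1/2$. The function $\psi$ is odd and $P$ is invariant under $i\mapsto-i$. So
$y_{-i}^t=-y_i^t$, and in particular $y_0^t=0$. We show by induction on $t$ that
\[
y_i^t\ge f_i-\zeta t\qquad(0\le i\le N).
\]
This is clear for $t=0$, and for $i=0$ at all times. For $i\ge1$, the function
$y\mapsto y_i+F(y)_i$ depends only on $y_0,\dots,y_N$. Since $1+\gamma\le3^\gamma$, we have
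$0\le\psi'\le1$ on $[-1/3,1/3]$. So this function has nonnegative partial derivatives on
the convex set of vectors of spread at most $1/3$. That set contains $y^t$ and
$f-\zeta t$. Hence, by~\eqref{eq:barrier},
\[
y_i^{t+1}\ge f_i-\zeta t+F(f)_i\ge f_i-\zeta(t+1).
\]

It follows that $\Delta_t\ge2y_N^t\ge\Delta_0-2\zeta t$. Therefore
\[
H_\gamma\ge\frac{k_0}{4\zeta}\ge\frac{c\,n^{1+1/\gamma}}p,
\qquad\text{while}\qquad T\le\frac{2n^2}p
\]
by Lem.~\ref{lem:doubly}. Taking $p=1/(2n)$ proves part~(3).

Taking $p=1/6$ gives $T\le12n^2$, and hence
$H_\gamma\ge c_\gamma T^{(1+\gamma)/(2\gamma)}$. Here $\theta\ge1/2$ by
Prop.~\ref{prop:overlap}. As $N\to\infty$ we have $H_\gamma\to\infty$, so $T\to\infty$ by
part~(1). This proves part~(2). \qed

\end{document}
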